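# Removing the Exceptional Set from Stegall's Variational Principle in Separable Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be coercive and uniformly continuous on bounded subsets of a separable infinite dimensional Banach space $X$. We study the bounded perturbations $g$, also uniformly continuous on bounded sets, for which $f+g-x^*$ attains its minimum for *every* $x^*\in X^*$. They are dense in the uniform norm exactly when $X$ is reflexive, and residual exactly when $X$ has an equivalent nearly uniformly convex norm. Their complement is never $\sigma$-porous, and among all bounded continuous perturbations the corresponding set is nowhere dense. The method also shows that a typical closed bounded subset of a separable Hilbert space contains a nearest point to every point of the space.

## 1 Introduction

Stegall's variational principle [19] restores the existence of minimizers by a linear perturbation. Loewen and Wang [15, Prop. 5.1] give the following version for *coercive* functions, that is, functions with $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

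**Theorem 1.1** *Let $X$ have the Radon-Nikodym property, and let $f\colon X\to\mathbb R$ be lower semicontinuous, bounded below and coercive. Then $f-x^*$ attains a strong minimum for a residual set of $x^*\in X^*$.*

The same paper contains a result with no exceptional functionals. On a separable space, a typical bounded continuous function has every $x^*$ as an approximate subgradient at every point [15, Thm. 7.2]. The proof passes to limits along *dimple points*, where a function lies strictly below its infimum over a surrounding sphere. As the authors observe, in finite dimensions dimples yield true local minimizers. This suggests a question. In infinite dimensions, can a small, or even a typical, perturbation produce true minimizers for all functionals at once?

Call $F\colon X\to\mathbb R$ *fully attaining* if $F-x^*$ attains its minimum on $X$ for every $x^*\in X^*$. One obstruction is known. Extending James's theorem, Orihuela and Ruiz Galán [16] proved that a coercive fully attaining function has relatively weakly compact sublevel sets; see also Saint Raymond [17]. If the function is continuous, $X$ must therefore be reflexive. On a reflexive space every coercive weakly lower semicontinuous function is fully attaining. However, weak lower semicontinuity passes to uniform limits, so arbitrarily small perturbations cannot create it.

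The existing perturbation theorems do not settle the question. The Deville-Godefroy-Zizler principle [4], sharpened to a porosity statement in [6], handles any countable set of functionals. Fabian and Revalski [8] perturb by a parabola with a generic vertex. The parametric principle of [5] assumes convexity and lets the perturbation vary with the parameter. The principle of [1] uses one perturbation for many functions, but that perturbation takes the value $+\infty$. We know of no earlier answer even in Hilbert space.

Write $C(X)$ for the Banach space of bounded continuous functions on $X$ with the uniform norm, and $U(X)$ for the closed subspace of functions that are uniformly continuous on bounded sets. Nearly uniformly convex (NUC) norms are recalled below.

**Theorem 1.2** *Let $X$ be a separable infinite dimensional Banach space, let $f\colon X\to\mathbb R$ be coercive and uniformly continuous on bounded sets, and put*
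$$T:=\{g\in U(X): f+g\text{ is fully attaining}\}.$$

(i) *If $X$ is reflexive, $T$ is dense in $U(X)$. Otherwise $T$ is empty.*

(ii) *If $X$ has an equivalent NUC norm, $T$ is residual in $U(X)$. Otherwise $T$ is meager.*

(iii) *The set $U(X)\setminus T$ is not $\sigma$-porous.*

(iv) *The set $\{g\in C(X): f+g\text{ is fully attaining}\}$ is nowhere dense in $C(X)$.*

For nonreflexive $X$, parts (i)–(iii) follow from the theorem of [16] just quoted, so we need only prove them for reflexive $X$. Section 2 gives the positive assertions, and Sections 3 and 4 the negative ones. Section 5 returns to dimple points, and Section 6 treats nearest points.

**Notation** From now on $X$ is real, separable and infinite dimensional. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$, while $\mathbb B_r(x)$ and $\mathbb B_r[x]$ are the open and closed balls about $x$. We put
$$\Sigma_\mu(F):=\{x\in X:F(x)\le\mu+\inf\nolimits_XF\}.$$
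Let $\mathcal F$ be the class of coercive functions $X\to\mathbb R$ that are uniformly continuous on bounded sets. Its members are bounded on bounded sets and bounded below. A sequence of points or sets is *separated* if the distances between its terms are bounded away from $0$. A property is *typical* if it holds on a residual set. As in [15], a set $Y$ is *porous* if, for some $\lambda\in(0,1]$, every open ball of any radius $r$ contains an open ball of radius $\lambda r$ missing $Y$. A countable union of porous sets is *$\sigma$-porous*. Standard facts about Banach spaces can be found in [7].

**Nearly Uniformly Convex Norms** A norm is *Kadec-Klee* if $y_k\to y$ weakly and $\|y_k\|\to\|y\|$ imply $\|y_k-y\|\to0$. By Kadec's theorem every separable space has an equivalent norm of this kind. The norm is *NUC* (Huff [10]) if $X$ is reflexive and for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that
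$$y_k\in\mathbb B,\quad y_k\to y\text{ weakly},\quad\|y_k-y\|\ge\varepsilon\quad\Longrightarrow\quad\|y\|\le1-\delta(\varepsilon).$$
NUC norms are Kadec-Klee. Uniformly convex norms are NUC, as is the norm of any $\ell_2$-sum of finite dimensional spaces. The reflexive space $(\sum_{n\ge2}\ell_n)_{\ell_2}$ has no equivalent NUC norm. Theorem 1.2 is unaffected by renorming $X$.

## 2 Constructing Fully Attaining Functions

We shall cut countably many small convex wells into the graph of a given function, so that for each $x^*$ only finitely many of them compete for the minimum. Two elementary lemmas are needed.

**Lemma 2.1** *Let $S$ be a subset of a separable metric space $E$, and let $R>0$. Then $S$ has a countable partition into nonempty sets of diameter at most $2R$ such that each open ball of radius $R/2$ in $E$ meets only finitely many of them.*

**Proof** Take $(z_i)$ dense in $E$, and classify $y\in S$ by the least $i$ with $d(y,z_i)<R$. If $d(z,z_i)<R/2$, every point of $S$ within $R/2$ of $z$ has class at most $i$. ■

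Put $\theta(y):=\|y\|/(1+\|y\|)$. This function is weakly lower semicontinuous.

**Lemma 2.2** *Suppose $y_k\to y$ weakly, $\|y_k\|\le r$ and $\|y_k-y\|\ge\varepsilon>0$. If the norm is Kadec-Klee, then $\liminf\theta(y_k)>\theta(y)$. If it is NUC, then $\liminf\theta(y_k)\ge\theta(y)+\gamma$, where $\gamma\in(0,1)$ depends only on $r$ and $\varepsilon$.*

**Proof** The first assertion is immediate. For the second, pass to a subsequence along which $\|y_k\|$ tends to $t:=\liminf\|y_k\|\in[\varepsilon/2,r]$. Apply the definition to $y_k/t'$ with $t<t'<2r$, and let $t'\downarrow t$. This gives $\|y\|\le t(1-\delta)$ with $\delta=\delta(\varepsilon/2r)$. Hence $\gamma=\varepsilon\delta/(2(1+r)^2)$ works. ■

**Theorem 2.3** *Let $X$ be reflexive with a Kadec-Klee norm. Given $F\in\mathcal F$ and $\eta,\varepsilon>0$, there is $G\in\mathcal F$ with $F-5\eta\le G\le F$ such that:*

(a) *$G$ is fully attaining;*

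(b) *if the norm is NUC, then for each $L>0$ there is $\mu>0$ such that $\Sigma_\mu(G-x^*)$ is covered by finitely many balls of radius $\varepsilon$ whenever $\|x^*\|\le L$.*

**Proof** Let $\overline F$ be the largest weakly lower semicontinuous minorant of $F$. For each $c>0$, $F$ has a minorant of the form $c\|\cdot\|-b$, so $\overline F$ is finite, coercive and bounded below. The sublevel sets of $F$ are bounded, and the weak topology is metrizable on bounded sets. Therefore
$$\text{each }y\in X\text{ is the weak limit of a sequence }(u_n)\text{ with }F(u_n)\to\overline F(y).\tag{2.1}$$
Define $\Psi:=\overline F-2\eta+\eta\theta$. It is coercive and weakly lower semicontinuous, and $\overline F-2\eta\le\Psi\le F-\eta$.

For integers $m$, consider the bounded sets
$$S_m:=\{m\eta\le\overline F<(m+1)\eta\},\qquad E_m:=\{F\le(m+2)\eta\}+2\mathbb B.$$
We use only those $m$ for which $S_m\neq\varnothing$; they are bounded below. Choose $0<R_m<\min\{\varepsilon,1\}/5$ so that $|F(x)-F(x')|\le\eta$ whenever $x,x'\in E_m$ and $\|x-x'\|\le5R_m$. Put
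$$K_m:=5\eta/R_m+\sup\nolimits_{E_m}F-\inf\nolimits_{E_m}F.$$
Partition each $S_m$ by Lemma 2.1 with $R=R_m$, and list all the pieces as $Q_1,Q_2,\dots$. If $Q_j\subset S_m$, write $m(j)=m$, $r_j=R_m$ and $\kappa_j=K_m$.

Fix points $y_j\in Q_j$ and a dense sequence $(w_i^*)$ in $X^*$. By (2.1) and Mazur's theorem there are a finite set $M_j\subset X$ and a point $\bar u_j\in\operatorname{co}M_j$ such that
$$\|\bar u_j-y_j\|\le r_j,\qquad|F(u)-\overline F(y_j)|\le\eta,\qquad|\langle w_i^*,u-y_j\rangle|\le1/j\tag{2.2}$$
for all $u\in M_j$ and $i\le j$. For each pair $\alpha=(j,u)$ with $u\in M_j$, put $d_\alpha:=u-\bar u_j$ and $B_\alpha:=\mathbb B_{5r_j}[u]$. Note that
$$Q_j+d_\alpha\subset\mathbb B_{3r_j}[u],\qquad\mathbb B_2[u]\subset E_{m(j)}.\tag{2.3}$$
Now define
$$c_j(x^*):=\inf_{Q_j}(\Psi-x^*),\qquad\psi_\alpha(x):=\sup_{\|x^*\|\le\kappa_j}\big[\langle x^*,x-d_\alpha\rangle+c_j(x^*)\big].$$
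The function $\psi_\alpha$ is convex and $\kappa_j$-Lipschitz, and
$$\psi_\alpha(y+d_\alpha)\le\Psi(y)\quad\forall y\in Q_j.\tag{2.4}$$
On $Q_j$ we have $\Psi\ge\overline F(y_j)-3\eta\ge F(u)-4\eta$. By (2.3), the bracket defining $\psi_\alpha(x)$ is thus at least $F(u)-4\eta+\langle x^*,x-u\rangle-3r_j\|x^*\|$. Hence
$$\psi_\alpha(x)\ge F(x)-5\eta+\kappa_j(\|x-u\|-3r_j)^+\quad\forall x\in B_\alpha.\tag{2.5}$$
Let $g_\alpha:=\min\{\psi_\alpha-F,0\}$ on $B_\alpha$ and $g_\alpha:=0$ elsewhere. By (2.5), $-5\eta\le g_\alpha\le0$, and $g_\alpha(x)=0$ when $\|x-u\|\ge4r_j$. Set
$$G:=F+\inf_\alpha g_\alpha .$$

**Claim 1** $G\in\mathcal F$.

Let $D$ be bounded. If $B_\alpha$ meets $D$, then
$$m(j)\eta\le F(u)+\eta\le\eta+\sup\nolimits_{D+\mathbb B}F.\tag{2.6}$$
So only finitely many values of $m(j)$ occur for such $\alpha$, and there are uniform bounds $r_j\ge r>0$ and $\kappa_j\le\kappa$. Suppose $x,x'\in D$ and $\|x-x'\|\le r$. For each $\alpha$, either both points lie in $B_\alpha$ or $g_\alpha$ vanishes at both. Thus
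$$|g_\alpha(x)-g_\alpha(x')|\le\kappa\|x-x'\|+|F(x)-F(x')|.$$
The infimum obeys the same estimate, which proves the claim.

Now fix $x^*$ with $\|x^*\|\le L$, and put $p:=\min_X(\Psi-x^*)$. Then
$$p+\eta\le\inf\nolimits_X(F-x^*).\tag{2.7}$$

**Claim 2** $\inf_X(G-x^*)\le p$.

Let $y$ minimize $\Psi-x^*$, say $y\in Q_j$. Since $\bar u_j\in\operatorname{co}M_j$, some $\alpha=(j,u)$ has $\langle x^*,d_\alpha\rangle\ge0$. By (2.3) and (2.4), $(G-x^*)(y+d_\alpha)\le p$.

For $0<\mu<\eta$, call $\alpha$ *$\mu$-active* if $(\psi_\alpha-x^*)(x)\le p+\mu$ for some $x\in B_\alpha$.

**Claim 3** If $\alpha=(j,u)$ is $\mu$-active, then $m(j)$ lies in a finite set depending only on $L$, and
$$c_j(x^*)\le p+\mu+\langle x^*,d_\alpha\rangle.\tag{2.8}$$

Take $x$ as in the definition. By (2.5) and (2.7), $x\in\Sigma_{5\eta}(F-x^*)$. In particular $F(x)-L\|x\|\le F(0)+5\eta$. This confines $x$ to a bounded set depending only on $L$, and (2.6) gives the first assertion. For $h\in\mathbb B$, both $x$ and $x+h$ lie in $E_{m(j)}$, so
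$$\langle x^*,h\rangle\le F(x+h)-F(x)+5\eta\le\kappa_j.$$
Thus $\|x^*\|\le\kappa_j$, whence $\psi_\alpha(x)\ge\langle x^*,x-d_\alpha\rangle+c_j(x^*)$. This yields (2.8).

**Claim 4** For some $\mu\in(0,\eta)$, only finitely many $\alpha$ are $\mu$-active. If the norm is NUC, one $\mu$ serves for all $\|x^*\|\le L$.

Suppose $\alpha_k=(j_k,u_k)$ is $\mu_k$-active and $j_1<j_2<\cdots$. By Claim 3 we may pass to a subsequence on which $m(j_k)=m$ is constant. The vectors $d_{\alpha_k}$ are then bounded, and by (2.2) they are weakly null. Choose $z_k\in Q_{j_k}$ with $(\Psi-x^*)(z_k)\le c_{j_k}(x^*)+1/k$. We may assume $z_k\to z$ weakly. The points $z_k$ lie in distinct pieces of $S_m$, so Lemma 2.1 gives $\|z_k-z\|\ge R_m/2$ for large $k$. From (2.8), the weak lower semicontinuity of $\overline F$, and $(\Psi-x^*)(z)\ge p$, we obtain
$$\limsup\mu_k\ge\liminf(\Psi-x^*)(z_k)-p\ge\eta\big(\liminf\theta(z_k)-\theta(z)\big).$$
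By Lemma 2.2 the right side is positive, which excludes $\mu_k\to0$. In the NUC case it is at least $\eta\gamma$, where $\gamma>0$ can be chosen to suit all the finitely many $m$ allowed by Claim 3. This excludes constant sequences $\mu_k=\mu<\eta\gamma$. Since each $M_j$ is finite, the claim follows.

Take $\mu$ as in Claim 4. If $(G-x^*)(x)<p+\mu$, then by (2.7) there is a $\mu$-active $\alpha$ with $x\in B_\alpha$ and $G(x)=\psi_\alpha(x)$. By Claim 2, the finitely many active balls therefore cover $\Sigma_{\mu/2}(G-x^*)$. This proves (b). Since $G\le\psi_\alpha$ on $B_\alpha$, it also shows that
$$\inf_X(G-x^*)=\min_{\alpha\ \mu\text{-active}}\ \inf_{B_\alpha}(\psi_\alpha-x^*).$$
Each inner infimum is attained, by convexity and weak compactness. A point realizing the right side minimizes $G-x^*$, and (a) follows. ■

Taking $F=f+g$ proves Theorem 1.2(i). The first half of (ii) holds in a stronger form.

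**Corollary 2.4** *Let $X$ have an equivalent NUC norm, and let $f\in\mathcal F$. A typical $g\in U(X)$ has the following property: for every $x^*\in X^*$, each minimizing sequence of $f+g-x^*$ has a norm-convergent subsequence. In particular, $f+g$ is fully attaining.*

**Proof** Let $O_n$ consist of those $g$ for which there is $\mu>0$ such that, whenever $\|x^*\|\le n$, finitely many balls of radius $1/n$ cover $\Sigma_\mu(f+g-x^*)$. Theorem 2.3 shows that $O_n$ is dense. It is open, because $\|g'-g\|_\infty<\mu/4$ implies $\Sigma_{\mu/2}(f+g'-x^*)\subset\Sigma_\mu(f+g-x^*)$ (see [15, Lemma 3.1]). If $g\in\bigcap_nO_n$, all the minimizing sequences in question are totally bounded. ■

One cannot ask for a strong minimum for every $x^*$. The conjugate of $f+g$ would then be Fréchet differentiable everywhere, which forces $f+g$ to be convex [2, Section 4.5].

## 3 The Merely Continuous Case

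The negative results come from wells that are too narrow for the preceding construction. The next lemma is a form of the extreme point argument behind Corson's theorem on locally finite convex coverings [3]. Compare the theorem of Fonf and Lindenstrauss that no countable net in $\ell_2$ is proximinal [9, Prop. 2.1].

**Lemma 3.1** *Let $V$ be an infinite dimensional weak\* closed subspace of $X^*$. Suppose $a_n\in\mathbb B$, $|b_n|\le\beta$, and $\sup_n\langle y^*,a_n\rangle\ge\|y^*\|/2$ for all $y^*$. Then some $y^*\in V$ with $\|y^*\|\le4\beta$ satisfies*
$$\limsup_n\big(\langle y^*,a_n\rangle+b_n\big)=\sup_n\big(\langle y^*,a_n\rangle+b_n\big).$$

**Proof** The set $K:=\{y^*\in V:\langle y^*,a_n\rangle+b_n\le\beta\ \forall n\}$ is convex and weak\* closed, contains $0$, and lies in $4\beta\mathbb B^*$. Let $y^*$ be an extreme point of $K$. It suffices to show that the upper limit equals $\beta$. Otherwise there are $N$ and $\gamma>0$ with $\langle y^*,a_n\rangle+b_n\le\beta-\gamma$ for $n>N$. Choose $z^*\in V$ of norm $\gamma$ vanishing at $a_1,\dots,a_N$. Then $y^*\pm z^*\in K$, a contradiction. ■

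**Conical Wells** Let $F$ be continuous and coercive with $\inf_XF=0$, and let $\mu>0$. Every sufficiently small $\delta>0$ satisfies
$$\|y^*\|\le2\delta\quad\Longrightarrow\quad F-y^*\ge-\mu/4\text{ on }X\ \text{ and }\ |y^*|\le\mu/4\text{ on }\{F\le2\mu\}.\tag{3.1}$$
Given a separated sequence of balls $W_n=\mathbb B_{s_n}[c_n]\subset\{F\le2\mu\}$, put
$$\phi(x):=\min\Big\{1,\inf_n\frac{\|x-c_n\|}{s_n}\Big\},\qquad\widehat F:=F-\big(\min\{F,2\mu\}+2\mu-4\mu\phi\big)^+.\tag{3.2}$$
Then $\widehat F$ is continuous, $\|\widehat F-F\|_\infty\le4\mu$, $\widehat F=F$ off the wells $W_n$, and $\min_{W_n}\widehat F=\widehat F(c_n)=-2\mu$. If $F\in\mathcal F$ and the radii are all equal, then $\widehat F\in\mathcal F$.

Suppose $\|G-\widehat F\|_\infty\le\tau\le\mu/4$ and $\|y^*\|\le2\delta$. By (3.1),
$$(G-y^*)(c_n)\le-3\mu/2\quad\forall n,\qquad G-y^*\ge-\mu/2\ \text{ off }\textstyle\bigcup_nW_n.\tag{3.3}$$
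So only the wells matter in minimizing $G-y^*$. Given a base point $u$, we measure their depths by the convex functions
$$h_n(y^*):=\sup_{x\in W_n}\big[\langle y^*,x-u\rangle-G(x)\big]-2\mu .$$
For all $y^*,z^*\in X^*$ these satisfy
$$|h_n(0)|\le\tau,\qquad h_n(y^*)\ge\langle y^*,c_n-u\rangle-\tau,\tag{3.4}$$
$$|h_n(y^*+z^*)-h_n(y^*)-\langle z^*,c_n-u\rangle|\le s_n\|z^*\|.\tag{3.5}$$

**Proof of Theorem 1.2(iv)** Let $F=f+g$ with $g\in C(X)$, and let $\mu>0$. We may assume $\inf_XF=0$. Choose a ball $\mathbb B_{2r}[u]\subset\{F\le2\mu\}$. Enumerate as $(a_n)$ a maximal subset of $\mathbb B$ with mutual distances at least $1/2$. This set is countably infinite, and maximality gives $\sup_n\langle y^*,a_n\rangle\ge\|y^*\|/2$. Form $\widehat F$ with $c_n=u+ra_n$ and $s_n=r/(16n)$. Take $\delta$ as in (3.1) and $\tau:=\min\{\mu/4,\delta r/8\}$.

Let $\|G-\widehat F\|_\infty\le\tau$. Apply Lemma 3.1 with $V=X^*$, $b_n=(h_n(0)+2\delta s_n)/r$ and $\beta=\delta/4$. The resulting $y^*$ has norm at most $\delta$. By (3.5), the numbers $\ell_n:=r(\langle y^*,a_n\rangle+b_n)$ obey
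$$h_n(y^*)+\delta s_n\le\ell_n\le h_n(y^*)+3\delta s_n.$$
Hence for every $m$,
$$h_m(y^*)<\ell_m\le\limsup_n\ell_n=\limsup_nh_n(y^*).$$
Thus no well contains a minimizer of $G-y^*$, and by (3.3) there is none at all. We have found a ball, centred within $4\mu$ of $F$, that contains no fully attaining function. ■

## 4 Category and Porosity of the Exceptional Perturbations

In this section $X$ is reflexive. In $U(X)$ the radii of the wells cannot tend to zero, so we replace the single construction above by an iteration.

For $\varepsilon_0>0$, define the Szlenk derived sets as follows: $Z_0:=\mathbb B$, and $Z_{q+1}$ consists of those $z\in Z_q$ all of whose weak neighbourhoods meet $Z_q$ in a set of diameter greater than $\varepsilon_0$. The renorming theorem of Knaust, Odell and Schlumprecht [12] (see also [13]), applied to the separable space $X^*$, states: *if for every $\varepsilon_0>0$ some $Z_q$ is empty, then $X$ has an equivalent NUC norm.*

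**Lemma 4.1** *Suppose $X$ has no equivalent NUC norm. Then there are $\varepsilon>0$ and nonempty sets $D_0,D_1,\ldots\subset\mathbb B$ with the following property. Each weakly null sequence $(e_n)$ with $\inf\|e_n\|>0$ has a subsequence whose annihilator $V\subset X^*$ satisfies: for all $q\ge0$ and $z\in D_{q+1}$, there are $z_k\in D_q$ and $z_k^*\in V\cap\mathbb B^*$ with*
$$z_k\to z\text{ weakly},\qquad z_k^*\to0\text{ weakly},\qquad\langle z_k^*,z_k\rangle\ge\varepsilon.\tag{4.1}$$

**Proof** Choose $\varepsilon_0$ for which no $Z_q$ is empty. Each $z\in Z_{q+1}$ is the weak limit of points $z_k\in Z_q$ with $\|z_k-z\|>\varepsilon_0/2$. Let $w_k^*\in\mathbb B^*$ norm $z_k-z$. Pass to a subsequence with $w_k^*\to w^*$ weakly, and put $z_k^*:=(w_k^*-w^*)/3$. These functionals are weakly null, have norm at most $2/3$, and satisfy $\liminf\langle z_k^*,z_k\rangle\ge\varepsilon_0/6$.

Fix such sequences for every pair $(q,z)$. Start with one point of each $Z_q$ and repeatedly adjoin the chosen points $z_k$. This produces countable nonempty sets $D_q\subset Z_q$ such that the sequence chosen for $z\in D_{q+1}$ lies in $D_q$. List the pairs $(q,z)$ with $z\in D_{q+1}$ so that each occurs infinitely often.

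By the Bessaga-Pełczyński selection principle we may assume that $(e_n)$ is basic, with biorthogonal functionals $e_n^*\in X^*$ bounded by some $C$. At step $i$, choose a term $v_i^*$, of index at least $i$, from the sequence of functionals attached to the $i$th pair, such that $\sum_{l<i}|\langle v_i^*,e_{n_l}\rangle|\le2^{-i}$. Then choose $n_i>n_{i-1}$ with $|\langle v_l^*,e_{n_i}\rangle|\le2^{-i}$ for all $l\le i$. It follows that $\sum_l|\langle v_i^*,e_{n_l}\rangle|\le3\cdot2^{-i}$. Hence
$$v_i^*-\sum_l\langle v_i^*,e_{n_l}\rangle e_{n_l}^*$$
annihilates $(e_{n_l})$ and lies within $3C2^{-i}$ of $v_i^*$. For a fixed pair, take these corrected functionals and the corresponding points $z_k$, over all large $i$ at which the pair is listed. They satisfy (4.1) with $\varepsilon=\varepsilon_0/7$. ■

**Lemma 4.2** *Let $F\in\mathcal F$, $x^*\in X^*$ and $\mu,\rho,\delta_0,\lambda>0$. Let $(u_n)$ be a separated sequence in $\Sigma_\mu(F-x^*)$. Then there are $\widehat F\in\mathcal F$ with $\|\widehat F-F\|_\infty\le4\mu$, $\delta\in(0,\delta_0]$ and $\tau\in(0,\mu/4]$ such that every $G\in\mathcal F$ with $\|G-\widehat F\|_\infty\le\tau$ satisfies:*

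(a) *if $\|y^*-x^*\|\le2\delta$, all minimizers of $G-y^*$ lie in $\bigcup_n\mathbb B_\rho[u_n]$;*

(b) *for $\nu=\lambda\tau$, there is $y^*$ with $\|y^*-x^*\|\le\delta$ such that $\Sigma_\nu(G-y^*)$ meets $\mathbb B_\rho[u_n]$ for infinitely many $n$.*

*If $X$ has no equivalent NUC norm, one can arrange that* (b) *holds for every $\nu>0$.*

**Proof** Subtracting an affine function, assume $x^*=0$ and $\inf_XF=0$. Passing to a subsequence of $(u_n)$ only strengthens the conclusions. So we may assume that $u_n\to u$ weakly and that $e_n:=u_n-u$ is a basic sequence with $\inf\|e_n\|>0$. After discarding every second term, the annihilator $V$ of $(e_n)$ is infinite dimensional. If $X$ has no equivalent NUC norm, pass to a further subsequence as in Lemma 4.1; this enlarges $V$.

By uniform continuity, choose $r\in(0,\rho/2]$ so that the balls $\mathbb B_{2r}[u_n]$ are separated and lie in $\{F\le2\mu\}$. Take $\delta\le\delta_0$ as in (3.1), and put $\tau:=\min\{\mu/4,\delta r/8\}$. Then choose $\sigma\in(0,1)$ with $\sigma r\delta<\lambda\tau$, and with $\sigma\le\varepsilon/4$ if Lemma 4.1 is in use. Let $(a_n)$ be dense in $\mathbb B$, and form $\widehat F$ by (3.2) with
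$$c_n=u_n+ra_n,\qquad s_n=\sigma r.$$
Conclusion (a) follows from (3.3).

Fix $G$, and put $h:=\sup_nh_n$, with base point $u$. For $y^*\in V$ we have $\langle y^*,c_n-u\rangle=r\langle y^*,a_n\rangle$. By (3.3), when $\|y^*\|\le\delta$,
$$h_n(y^*)>h(y^*)-\nu\quad\Longrightarrow\quad\Sigma_\nu(G-y^*)\cap W_n\neq\varnothing.\tag{4.2}$$
Apply Lemma 3.1 with $b_n=h_n(0)/r$ and $\beta=\delta/8$. In view of (3.5), it gives $y^*\in V$ with $\|y^*\|\le\delta/2$ and
$$\limsup_nh_n(y^*)\ge h(y^*)-\sigma r\delta>h(y^*)-\lambda\tau.$$
This proves (b) for $\nu=\lambda\tau$.

Now suppose that $X$ has no equivalent NUC norm and that (b) fails for some $\nu>0$. For $z\in\mathbb B$ define
$$H(z):=\max\Big\{\tfrac r2\langle y^*,z\rangle-h(y^*):y^*\in V,\ \|y^*\|\le\delta\Big\}.$$
The maximum exists because $h$ is convex and Lipschitz and $X$ is reflexive. By (3.4), $h(0)\le\tau$ and $h(y^*)\ge r\|y^*\|-\tau$ on $V$. Hence $|H|\le\tau$, and every maximizer has norm at most $4\tau/r\le\delta/2$.

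Put $t:=\min\{\delta/2,\nu/(2r)\}$. Given $z\in D_{q+1}$, let $y^*$ be a maximizer for $H(z)$, and take $z_k,z_k^*$ as in (4.1). By (4.2), all but finitely many $n$ satisfy $h_n(y^*)\le h(y^*)-\nu$. For these $n$, (3.5) gives
$$h_n(y^*+tz_k^*)\le h(y^*)-\nu+2rt\le h(y^*)\quad\forall k.$$
For each of the remaining $n$ we have $\langle z_k^*,a_n\rangle\to0$. Using (3.5) again, we conclude that
$$\limsup_kh(y^*+tz_k^*)\le h(y^*)+\sigma rt.$$
The functional $y^*+tz_k^*$ is admissible in the definition of $H(z_k)$, so
$$\liminf_kH(z_k)\ge H(z)+\frac{rt\varepsilon}2-\sigma rt\ge H(z)+\frac{rt\varepsilon}4.$$
Thus $\sup_{D_q}H\ge\sup_{D_{q+1}}H+rt\varepsilon/4$ for every $q$. This contradicts $|H|\le\tau$. ■

**Completion of the Proof of Theorem 1.2** We work in the complete metric space $f+U(X)$. Both remaining assertions use the following recursion.

Start with any $F_1\in f+U(X)$ and $\mu_1>0$, and put $x_1^*=0$. Since $\Sigma_{\mu_1}(F_1)$ has interior, it contains a sequence $(u_n^1)$ with mutual distances at least some $s>0$. Let $\rho_k:=2^{-k-2}s$, so that $\sum\rho_k=s/4$.

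At stage $k$ we have $F_k,\mu_k,x_k^*$ and a sequence $(u_n^k)$ in $\Sigma_{\mu_k}(F_k-x_k^*)$ such that
$$\text{the }u_n^k\text{ lie within }\rho_1+\dots+\rho_{k-1}\text{ of distinct points }u_i^1\text{ with }i\ge k.\tag{4.3}$$
In particular this sequence is separated. Apply Lemma 4.2 with $\rho=\rho_k$ to obtain $\widehat F_k,\delta_k,\tau_k$, arranging $\delta_k\le\delta_{k-1}/2$ when $k>1$. Let $\mathcal B_k$ be the closed ball of radius $\tau_k$ about $\widehat F_k$. It lies in the open ball of radius $5\mu_k$ about $F_k$.

To continue, we may choose any $F_{k+1}\in\mathcal B_k$, and as $\mu_{k+1}$ any value of $\nu$ permitted in (b). Then (b) supplies $x_{k+1}^*$ within $\delta_k$ of $x_k^*$, together with points of $\Sigma_{\mu_{k+1}}(F_{k+1}-x_{k+1}^*)$ in infinitely many of the balls $\mathbb B_{\rho_k}[u_n^k]$. Taking one point from each such ball and discarding at most one, we obtain (4.3) for $k+1$.

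**Claim 1** No $G\in\bigcap_k\mathcal B_k$ is fully attaining.

The limit $x^*:=\lim x_k^*$ obeys $\|x^*-x_k^*\|\le2\delta_k$. By (a) and (4.3), a minimizer of $G-x^*$ would lie within $s/4$ of $u_i^1$ for arbitrarily large $i$. This is impossible.

**Claim 2** If $X$ has no equivalent NUC norm, then $T$ is meager.

In the Banach-Mazur game two players alternately choose decreasing nonempty open sets. A set is meager if the second player can force the intersection to miss it [11, Thm. 8.33]. Given the first player's $k$th move, the second player chooses $F_k$ and $\mu_k$ so that this move contains the open ball of radius $5\mu_k$ about $F_k$, and answers with the interior of $\mathcal B_k$. The recursion allows these choices, since every $\nu>0$ is permitted in (b). By Claim 1 the intersection misses $f+T$.

**Claim 3** $U(X)\setminus T$ is not $\sigma$-porous.

Suppose it equals $\bigcup_kY_k$, where $Y_k$ is porous with constant $\lambda_k$. At stage $k$, use Lemma 4.2 with $\lambda=\lambda_k/5$. Porosity gives $F_{k+1}$ such that the open ball of radius $\lambda_k\tau_k$ about it lies in $\mathcal B_k\setminus(f+Y_k)$. Take $\mu_{k+1}=\lambda_k\tau_k/5$. Then $\mathcal B_{k+1}\subset\mathcal B_k\setminus(f+Y_k)$ and $\tau_{k+1}\le\tau_k/20$. By completeness the balls have a common point $f+g$. Now $g$ lies in no $Y_k$, while $g\notin T$ by Claim 1. This is a contradiction. ■

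## 5 Dimple Points and Local Minimizers

We can now extend to infinite dimensions the observation of [15] that dimples produce local minimizers, for all linear perturbations at once.

**Theorem 5.1** *Let $X$ have an equivalent NUC norm. A typical $g\in U(X)$ has the following property: for every $x^*\in X^*$, the local minimizers of $g-x^*$ are dense in $X$.*

**Proof** Call a ball *basic* if its radius is rational and its centre lies in a fixed countable dense set. Given a basic open ball $A$ and $L\in\mathbb N$, consider those $g$ for which some basic ball $\mathbb B_r[x_0]\subset A$ satisfies
$$g(x_0)+2Lr<\inf\{g(x):r\le\|x-x_0\|\le2r\}.\tag{5.1}$$
They form an open set. As in [15, Lemma 7.1], it is dense: for any $g$ and $\eta>0$, the function $g-\eta(1-\|\cdot-x_0\|/r)^+$ satisfies (5.1) once $r$ is small.

Thus a typical $g$ has this property for all $A$ and $L$. By Corollary 2.4, a typical $g$ also makes $N\operatorname{dist}(\cdot,B)^2+g$ fully attaining for every basic closed ball $B$ and every $N\in\mathbb N$.

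Take $g$ with both properties. Given $A$ and $x^*$, choose $L\ge\|x^*\|$ and $B=\mathbb B_r[x_0]\subset A$ as in (5.1). Choose $N$ so that $Nt^2/4>2\|g\|_\infty+Lt$ for all $t\ge2r$. Then $N\operatorname{dist}(\cdot,B)^2+g-x^*$ exceeds its value at $x_0$ wherever $\|x-x_0\|\ge r$. Its minimum is therefore attained in $\mathbb B_r(x_0)$, where the first term vanishes. This gives a local minimizer of $g-x^*$ in $A$. ■

For these $g$, the Fréchet subdifferential maps every nonempty open set onto $X^*$, with no limit or closure taken. We do not know whether the conclusion of Theorem 5.1 requires an equivalent NUC norm.

## 6 Nearest Points in Typical Closed Sets

For a given nonempty closed set in Hilbert space, a typical point has a nearest point in the set (Stechkin [18]; Lau [14] treats reflexive Kadec-Klee spaces). For countable nets in $\ell_2$, exceptional points always exist [9]. For a typical closed bounded set there are none.

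**Theorem 6.1** *Let $X$ be a separable Hilbert space, and give its nonempty closed bounded subsets the Hausdorff metric. A typical such set $M$ has the following property: for every $x\in X$, each sequence $u_n\in M$ with $\|x-u_n\|\to\operatorname{dist}(x,M)$ has a convergent subsequence. In particular, every $x\in X$ has a nearest point in $M$.*

**Proof** Put $P_\mu(x,M):=\{u\in M:\|x-u\|\le\operatorname{dist}(x,M)+\mu\}$. Let $O_n$ consist of those $M$ for which there is $\mu>0$ such that, whenever $\|x\|\le n$, finitely many closed balls of radius $1/n$ cover $P_\mu(x,M)$. Every member of $\bigcap_nO_n$ has the stated property. If $M'$ is at Hausdorff distance less than $\kappa\le\mu/3$ from $M$, then $P_{\mu/3}(x,M')\subset P_\mu(x,M)+\kappa\mathbb B$. Hence $O_{2n}\subset\operatorname{int}O_n$, and it suffices to prove that each $O_n$ is dense.

Fix $M$, $n$ and $0<R\le1/(12n)$. Let $\Gamma$ be the bounded set of pairs $(y,\sigma)\in X\times[0,\infty)$ for which $(y,\|y\|^2+\sigma^2)$ lies in the weak closure of $\{(u,\|u\|^2):u\in M\}$. Equivalently, some sequence $u_i\in M$ satisfies $u_i\to y$ weakly and $\|u_i-y\|\to\sigma$. Partition $\Gamma$ into sets $Q_j$ by Lemma 2.1, using the maximum metric on $X\times\mathbb R$. Choose $(y_j,\sigma_j)\in Q_j$ and a dense sequence $(w_i)$ in $X$.

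For each $j$ there is a finite set $E_j$ of unit vectors with $0\in\operatorname{co}E_j$ such that all $e\in E_j$ satisfy
$$\operatorname{dist}(y_j+\sigma_je,M)\le R,\qquad|\langle y_j,e\rangle|\le R,\qquad|\langle w_i,e\rangle|\le1/j\quad(i\le j).\tag{6.1}$$
If $\sigma_j=0$, then $y_j\in M$, and we take two opposite unit vectors orthogonal to $y_j,w_1,\dots,w_j$. If $\sigma_j>0$, take a sequence $(u_i)$ as above. By Mazur's theorem, a convex combination $\bar u$ of sufficiently late terms is as close to $y_j$ as we wish. We then use the vectors $(u_i-\bar u)/\|u_i-\bar u\|$ for the terms involved.

For $q=(y,\sigma)\in Q_j$ and $e\in E_j$, define
$$t:=\sqrt{\langle y,e\rangle^2+\sigma^2}-\langle y,e\rangle\ge0,\qquad v(q,e):=y+te.$$
Then $\|v(q,e)\|^2=\|y\|^2+\sigma^2$. Writing $D_x(q):=(\|x-y\|^2+\sigma^2)^{1/2}$, we obtain
$$\|x-v(q,e)\|^2=D_x(q)^2-2t\langle x,e\rangle.\tag{6.2}$$
Since $|\langle y,e\rangle|\le3R$, we have $|t-\sigma|\le6R$. So $v(q,e)$ lies within $10R$ of $y_j+\sigma_je$. Put $\varrho(y):=R(2-\theta(y))\in(R,2R]$ and
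$$N_{j,e}:=\bigcup_{q=(y,\sigma)\in Q_j}\mathbb B_{\varrho(y)}[v(q,e)]\ \subset\ \mathbb B_{12R}[y_j+\sigma_je].$$
Let $M'$ be the closure of the union of $M$ and all the $N_{j,e}$. Its Hausdorff distance from $M$ is at most $13R$. We show that $M'\in O_n$.

Let $\gamma$ be given by Lemma 2.2 for $r=1+\sup_{u\in M}\|u\|$ and $\varepsilon=R/4$, and fix $0<\mu<R\gamma$. For $x\in X$ put
$$p:=\inf_{q=(y,\sigma)\in\Gamma}\big[D_x(q)-\varrho(y)\big].$$
As $M\times\{0\}\subset\Gamma$, we have $p\le\operatorname{dist}(x,M)-R$. Each $E_j$ contains a vector with $\langle x,e\rangle\ge0$, so (6.2) gives $\operatorname{dist}(x,M')\le\max\{p,0\}$. If $p\le0$, then $P_{\mu/2}(x,M')\subset\mathbb B_{1/n}[x]$. If $p>0$, then $P_{\mu/2}(x,M')$ lies in the open ball $\mathbb B_{p+\mu}(x)$, which misses $M$. It remains to check that this ball meets only finitely many $N_{j,e}$.

Otherwise there are $j_1<j_2<\cdots$, $q_k=(z_k,s_k)\in Q_{j_k}$ and $e_k\in E_{j_k}$ with
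$$\|x-v(q_k,e_k)\|-\varrho(z_k)\le p+\mu.$$
By (6.1), $e_k\to0$ weakly, so (6.2) yields $\limsup[D_x(q_k)-\varrho(z_k)]\le p+\mu$. Pass to a subsequence with $z_k\to z$ weakly, $\|z_k-z\|\to a$ and $s_k\to s$. Lemma 2.1, applied at $(z,s)$, gives $a\ge R/2$. Since $\|z_k\|^2\to\|z\|^2+a^2$, the pair $q:=(z,\sqrt{a^2+s^2})$ belongs to $\Gamma$, and $D_x(q_k)\to D_x(q)$. Lemma 2.2 gives $\limsup\varrho(z_k)\le\varrho(z)-R\gamma$. Consequently
$$p+\mu\ge D_x(q)-\varrho(z)+R\gamma\ge p+R\gamma,$$
contrary to the choice of $\mu$. ■
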